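# When Does Markovian Switching of Mutation Rates Overturn a Convention?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the replicator-mutator dynamic of a coordination network, a convention is a stable state in which one type leads. Vlasic switched the mutation rate of a two-type population across its bifurcation point according to a Markov chain. This paper asks whether such a crossing is needed to overturn a convention, and whether a risk-dominated type can replace the leader. For $n$ types with unbiased mutation, distinct payoffs and rates $0<\mu_1<\mu_2<1-1/n$, the bifurcation diagram gives the answer. The number of ergodic measures led by a type is the minimum, over $\mu\in[\mu_1,\mu_2]$, of the number of weakly stable fixed points that it leads, whatever the transition rates of the chain. The lead passes only to risk-dominant types. When all payoffs are equal, the transition rates do matter. With three types and an arbitrarily small bias, the diagram can be misleading. A network is constructed in which a convention is stable at every constant rate up to some $\mu^*$ and attracts every orbit at $\mu^*$. Yet switching between two rates arbitrarily small relative to $\mu^*$ permanently installs a type that the old leader risk-dominates.

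## 1 Introduction

Nowak, Komarova, and Niyogi [1] used the replicator-mutator dynamic to ask how accurately a language must be learned if a population is to keep it. The same equation describes behavior in a social network [2], with one global parameter $\mu$ setting how often agents change type. For small $\mu$ every type can lead a stable convention, and conventions disappear as $\mu$ grows. The bifurcations are understood for fully symmetric networks [3, 4], for two types, and in part for circulant networks [5, 6].

Vlasic [7] let a two-state Markov chain switch the mutation rate between values $\mu_1$ and $\mu_2$ on either side of the bifurcation point of a two-type network, and found that the population can be carried from one convention to the other. This raises a question about any network. *Must the mutation rate cross the bifurcation point of a convention in order to overturn it, and can the successor be a type that the old leader dominates?* With two types the state space is an interval, and a fixed point is a barrier. With more types an orbit can pass around a fixed point, and a changing parameter can dislodge a system from a state that never loses stability. This is known as rate-induced tipping [8, 9].

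The answer depends on whether mutation is *unbiased*, meaning that a mutating agent is equally likely to adopt each of the other types. Every two-type network is unbiased. For unbiased networks with distinct payoffs and $0<\mu_1<\mu_2<1-1/n$, Theorem 3.9 counts the ergodic measures exactly, for every $n$. The lead passes only to a type that risk-dominates the current leader. Each type other than the most risk-dominant one has its own bifurcation point, and it can keep the lead forever exactly when $\mu_2$ does not exceed that point. The main tool is a cone, attached to a fixed point, that no smaller mutation rate can leave (Proposition 3.5).

Neither hypothesis on the network can simply be dropped. When all payoffs are equal and $\mu_2$ is above the coherence threshold of [3], survival of a convention is decided by the mean mutation rate, apart from one critical value (Theorem 3.12). When mutation is biased, however slightly, there are three-type networks in which switching at very small rates permanently replaces the most robust convention by a type that its leader risk-dominates (Theorem 3.15).

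Lastly, several earlier works are close to this one. Hurth and Kuehn [10] classified the invariant measures of switched normal forms in one and two dimensions. Leonardos and Piliouras [11] showed, for a class of $2\times2$ coordination games, that temporary exploration in Q-learning selects the risk-dominant equilibrium. Kiers and Jones [9] excluded tipping by means of invariant regions, in particular orthants of monotone systems. Proposition 3.5 follows that idea, with a cone that depends on the fixed point. The passage from invariant sets and bracket conditions to ergodic measures is the general theory of [12–15]. The contribution here is to determine those invariant sets in every dimension, and to show by example where that description stops.

### 1.1 Preliminary on Markov Chains and Switched Flows

Let $r(t)$ be a Markov chain on $\{1,2\}$ with transition rates $q_{12},q_{21}>0$ and stationary distribution $(\pi_1,\pi_2)$. Let $\Delta$ be the probability simplex in $\mathbb R^n$, with tangent space $T=\{\xi:\sum_i\xi_i=0\}$. Take polynomial vector fields $F^1,F^2$ that leave $\Delta$ forward invariant, and let $\dot x=F^{r(t)}(x)$.

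**Definition 1.1.** A *trap* is a nonempty compact subset of $\Delta$ that is forward invariant under both fields. It is *minimal* if it contains no smaller trap.

Every trap contains a minimal trap, and distinct minimal traps are disjoint. The closure of the set of points reachable from a given point, by composing the two flows, is a trap. By the Lie–Trotter formula, a trap is also forward invariant under every convex combination of $F^1$ and $F^2$.

**Lemma 1.2.** *If a relatively open set $O\subset\Delta$ meets every trap, then its hitting time has an exponential tail, uniformly in the initial condition. The same holds for every sufficiently $C^1$-close pair of fields leaving $\Delta$ forward invariant.*

*Proof.* Each point is carried into $O$ by some finite switching schedule. That schedule still works after small changes to the point, to the fields, and to the schedule on a set of times of small measure. By compactness, finitely many schedules serve all of $\Delta$. Hence $O$ is hit by a fixed time with probability bounded below, and the Markov property finishes the proof. ∎

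The following result is quoted from [13, Theorems 4.1, 4.5, 4.6]; see also [15, Corollary 2.7].

**Theorem 1.3.** *Let $M$ be a minimal trap containing a zero $e$ of $F^2$, and put $J=DF^2(e)$. Suppose that the vectors $J^l(F^1-F^2)(e)$, $l\ge0$, span $T$. Then $M$ has nonempty interior, and $M\times\{1,2\}$ carries a unique invariant probability measure $\nu_M$. This measure is absolutely continuous, and the law of the process converges to it exponentially in total variation, uniformly over initial conditions in $M\times\{1,2\}$.*

In the language of [13], these vectors are iterated Lie brackets up to sign, so the strong bracket condition holds at $e$. Minimality makes $e$ accessible from all of $M$.

## 2 Results

### 2.1 Replicator-Mutator Dynamic

There are $n\ge2$ types. The payoff matrix $B$ has $b_{ii}=1$ and $0<b_{ij}<1$ for $i\ne j$. As in [6, 7], the mutation probabilities are $p_{ii}=1-\mu$ and $p_{ij}=\mu b_{ij}/\sum_{l\ne i}b_{il}$, and
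$$\dot x_i=F_i(x,\mu):=\sum_j p_{ji}x_j(Bx)_j-x_i\,(x\cdot Bx).\tag{1}$$

Type $k$ *leads* at $x$ if $x_k>x_j$ for all $j\neq k$. Type $i$ *risk-dominates* type $j$ if $b_{ij}>b_{ji}$. A fixed point is *weakly stable* if its linearization on $T$ has no eigenvalue with positive real part, and it is a *sink* if all real parts are negative. Write $N_k(\mu)$ for the number of weakly stable fixed points led by type $k$.

The network is *unbiased* if $p_{ij}=\mu/(n-1)$ for all $i\ne j$. Equivalently, $b_{ij}=b_i$ for all $j\ne i$. For such networks it is always assumed that $0<\mu<1-1/n$; at the upper limit, offspring would be uniformly random. Put
$$c=\frac{\mu}{n-1},\qquad u=nc\in(0,1),\qquad s_i=1-b_i,$$
$$f_i(y)=b_i+s_iy,\qquad w_i(y)=yf_i(y)=y-s_iy(1-y),\qquad \phi(x)=\sum_iw_i(x_i).$$
Equation (1) becomes
$$\dot x_i=(1-u)w_i(x_i)-(x_i-c)\phi(x),\tag{2}$$
and subtraction gives
$$\frac{d}{dt}(x_i-x_j)=\Big[(1-u)\big(b_i+s_i(x_i+x_j)\big)-\phi\Big](x_i-x_j)+(1-u)(b_i-b_j)x_j(1-x_j).\tag{3}$$

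A point $e\in\Delta$ is fixed exactly when there is a number $\psi$, called its *slope*, with
$$w_i(e_i)=\psi(e_i-c)\quad\text{for all }i.\tag{4}$$
In that case $\psi=\phi(e)/(1-u)$ and every $e_i>c$.

The function $\psi_i(y)=w_i(y)/(y-c)$ is strictly convex on $(c,\infty)$ and tends to infinity at both ends. For $\psi\ge\min\psi_i$, the solutions of $\psi_i(y)=\psi$ are
$$x_i^\pm(\psi)=\frac{\psi-b_i\pm\sqrt{D_i}}{2s_i},\qquad D_i=(\psi-b_i)^2-4s_ic\psi.\tag{5}$$
As $\psi$ grows, $x_i^-$ decreases strictly to $c$ and $x_i^+$ increases to infinity. It will also be useful that, for $0<y<1$,
$$w_i(y)-\psi(y-c)=y(1-y)\big(H(y)-s_i\big),\qquad H(y)=\frac{c\psi}{y}+\frac{\eta}{1-y},\qquad \eta=1-(1-c)\psi.\tag{6}$$
Thus $H(e_i)=s_i$ at a fixed point. Define
$$d_i=w_i'(e_i)-\psi=e_i(1-e_i)H'(e_i).$$
Then $d_i=\pm\sqrt{D_i}$ according as $e_i=x_i^\pm(\psi)$.

### 2.2 Markovian Switching of the Mutation Parameter

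Fix $0<\mu_1<\mu_2$. The switched dynamic is the Markov process
$$Y(t)=\big(x(t),r(t)\big),\qquad \dot x=F\big(x,\mu_{r(t)}\big).\tag{7}$$
Its law from the initial condition $(x,r)$ is written $P_{x,r}$. No bifurcation point is assumed to lie between $\mu_1$ and $\mu_2$. An invariant measure is *led by* type $k$ if type $k$ leads almost everywhere with respect to it.

## 3 Long-Run Behavior

Throughout Sections 3.1 and 3.2 the network is unbiased, all mutation rates lie in $(0,1-1/n)$, and
$$b_1>b_2>\dots>b_n.$$
A type therefore risk-dominates every type of larger index. The plan is to show that each minimal trap contains a weakly stable fixed point for every rate in $[\mu_1,\mu_2]$, and then to build as many disjoint traps as this allows.

### 3.1 General Behavior

The first lemma shows that the ranking of the types changes in only one direction.

**Lemma 3.1.** *Let the mutation rate be piecewise constant, and let $i<j$. If $x_i(t_0)\ge x_j(t_0)$, then $x_i(t)>x_j(t)$ for all $t>t_0$. In particular, the lead changes at most $n-1$ times, and the coordinates of a fixed point are distinct.*

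*Proof.* By (2), all coordinates are positive for $t>t_0$. The last term of (3) is then positive, and an integrating factor gives the claim. ∎

That a Lyapunov function exists when mutation depends only on the target type is an idea of Hofbauer [16]. Here it takes the following form.

**Lemma 3.2.** *At a constant rate there are finitely many fixed points. Every orbit converges to one, and Lebesgue almost every orbit converges to a weakly stable one.*

*Proof.* For each choice of signs, $\sum_ix_i^\pm(\psi)$ is semialgebraic on a closed half-line and analytic in its interior. It tends to $u<1$ or to infinity, so it equals $1$ finitely often. This proves finiteness.

By (2), $\dot x_i>0$ on the compact set $\{x_i\le c\}$, and hence near it. Every orbit therefore eventually stays in a compact subset of $\{x:\min_ix_i>c\}$. There the function $V(x)=\sum_i\int_1^{x_i}\psi_i(y)\,dy$ satisfies
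$$\dot V=(1-u)\sum_i(x_i-c)\Big(\psi_i(x_i)-\frac{\phi}{1-u}\Big)^2,$$
because $\sum_i\dot x_i=0$. This vanishes only at fixed points, so LaSalle's principle gives convergence. By the center-stable manifold theorem, the orbits converging to a fixed point that is not weakly stable form a null set. ∎

**Lemma 3.3.** *Let $e$ be a fixed point.*

*(a) If $\eta\le0$, then $e$ is led by type 1 and is the only fixed point at that rate.*

*(b) If $\eta\ge0$ and $e_i>e_j$, then $s_ie_i\ge s_je_j$.*

*(c) If $e_i>e_j$, then $f_i(e_i)>f_j(e_j)$ and $d_i>d_j$.*

*Proof.* (a) Here $H'<0$, so $e_1>\dots>e_n$ and $e_i=x_i^-(\psi)$ for every $i$. A fixed point with slope $\psi'<\psi$ would have coordinate sum at least $\sum_ix_i^-(\psi')>1$. One with $\psi'\ge\psi$ also has $\eta\le0$, so it consists of lower roots, which forces $\psi'=\psi$.

(b) This follows from $s_ie_i=c\psi+\eta e_i/(1-e_i)$.

(c) The first inequality follows from $f_i(e_i)=\psi-c\psi/e_i$. If $\eta\ge0$, the second follows from (b) and $w_i'(e_i)=f_i(e_i)+s_ie_i$. If $\eta<0$, then $s_i<s_j$. Since $e_j<1/2$, this gives $s_i(1-2e_i)<s_j(1-2e_j)$, and it remains to note that $w_i'(y)=1-s_i(1-2y)$. ∎

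**Lemma 3.4.** *Let $e$ be a fixed point led by type $k$, with linearization $J$.*

*(a) The point $e$ is weakly stable if and only if $d_j<0$ for all $j\neq k$ and one of the following holds:*

- *$d_k\le0$, in which case $e$ is a sink;*
- *$d_k>0$ and $\sum_i(e_i-c)/d_i\ge0$.*

*(b) The vectors $J^l\big(F(e,\mu_1)-F(e,\mu_2)\big)$, $l\ge0$, span $T$.*

*Proof.* Put $v_i=w_i(e_i)/\phi(e)=(e_i-c)/(1-u)$. For $\xi\in T$,
$$(J\xi)_i=(1-u)\Big(d_i\xi_i-v_i\sum_jd_j\xi_j\Big).$$
Hence $J$ is self-adjoint on $T$ for the inner product $\sum_i\xi_i\xi_i'/v_i$, and its quadratic form is a positive multiple of $\sum_id_i\xi_i^2/v_i$.

(a) If $d_j\ge0$ for some $j\ne k$, then $d_k>0$ by Lemma 3.3(c). The form is then positive at the difference of the $k$th and $j$th unit vectors. Otherwise the form is negative definite on $\{\xi_k=0\}$, and by the Cauchy–Schwarz inequality its maximum on $\{\xi\in T:\xi_k=1\}$ is
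$$\frac{d_k}{v_k}-\Big(\sum_{j\ne k}\frac{v_j}{|d_j|}\Big)^{-1}.$$
This gives the criterion.

(b) The vector $F(e,\mu_1)-F(e,\mu_2)$ is a nonzero multiple of $(v_i-1/n)_i$. If the span were proper, its orthogonal complement would contain an eigenvector $\xi$, with eigenvalue $(1-u)\zeta$ say. The numbers $a_i=\xi_i/v_i$ would satisfy
$$\sum_iv_ia_i=0,\qquad\sum_ia_i=0,\qquad(d_i-\zeta)a_i=\kappa\quad\text{for all }i,$$
for some constant $\kappa$.

If $\kappa=0$, exactly one $a_i$ is nonzero, since the $d_i$ are distinct. This is impossible, so we may take $\kappa>0$. Then $a_i$ has the sign of $d_i-\zeta$. By Lemma 3.3(c) the $v_i$ are ordered as the $d_i$ are, so some $v_0$ has $(v_i-v_0)a_i>0$ for all $i$. These numbers sum to zero, a contradiction. ∎

On an interval, a fixed point separates the state space. The next proposition is the substitute for that fact. For a fixed point $e$ led by type $k$, put
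$$\omega_j=\frac{w_j(e_j)}{w_k(e_k)},\qquad \ell_j(x)=\omega_j(x_k-e_k)-(x_j-e_j),$$
and define two opposite cones with apex $e$:
$$K^\pm(e)=\{x\in\Delta:\ \pm\ell_j(x)\ge0\text{ for all }j\ne k\}.$$

**Proposition 3.5.** *Let $e$ be a fixed point at the rate $\mu^*$, led by type $k$, with $\eta\ge0$.*

*(a) The set $K^+(e)$ is forward invariant at every rate $\mu\le\mu^*$. It contains a neighborhood in $\Delta$ of the $k$th vertex. On it, $x_k\ge e_k$ and type $k$ leads.*

*(b) The set $K^-(e)$ is forward invariant at every rate $\mu\ge\mu^*$. On it, $x_k\le e_k$.*

*Proof.* Write $\omega_j=z_j\rho_j$, with $z_j=e_j/e_k$ and $\rho_j=f_j(e_j)/f_k(e_k)$. By Lemma 3.3(b) and (c),
$$\omega_j\le z_j<1,\qquad s_j\omega_j\le\rho_js_k.$$
Let $x\in K^+(e)$. Summing the inequalities $\ell_j(x)\ge0$ gives $x_k\ge e_k$. Therefore
$$x_j-e_j\le z_j(x_k-e_k),\qquad s_j(x_j-e_j)\le\rho_js_k(x_k-e_k).$$
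The first inequality says $x_j\le z_jx_k$, so type $k$ leads. The second says $f_j(x_j)\le\rho_jf_k(x_k)$. Their product is $w_j(x_j)\le\omega_jw_k(x_k)$.

Let $c^*=\mu^*/(n-1)$. By (4), $\ell_j(x)=\omega_j(x_k-c^*)-(x_j-c^*)$. In particular, $\ell_j$ is positive at the $k$th vertex. Along the flow at rate $\mu$,
$$\frac{d}{dt}\ell_j=(1-u)\big(\omega_jw_k(x_k)-w_j(x_j)\big)+(1-\omega_j)(c^*-c)\phi-\phi\,\ell_j.$$
For $\mu\le\mu^*$ this is nonnegative on the face $\ell_j=0$ of $K^+(e)$. The field also points inward on the faces of $\Delta$, so Nagumo's criterion gives invariance.

On $K^-(e)$, summation gives $x_k\le e_k$. The same steps then give $x_j\ge z_jx_k$, $f_j(x_j)\ge\rho_jf_k(x_k)$ and $w_j(x_j)\ge\omega_jw_k(x_k)$. For $\mu\ge\mu^*$ the derivative of $\ell_j$ is nonpositive on the face $\ell_j=0$, which proves (b). ∎

### 3.2 The Inequality Case

The fixed points are counted first. Fix $\mu$, and put
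$$\psi_*=\min_{c<y\le1}\psi_1(y),\qquad \Psi=\Big(\psi_*,\frac1{1-c}\Big).$$
This interval may be empty. By (6), it consists of the $\psi>0$ for which $\eta>0$ and $\min H<s_1$. For such $\psi$, the function $H$ is strictly convex and tends to infinity at $0$ and $1$, so
$$c<x_n^-<\dots<x_1^-<x_1^+<\dots<x_n^+<1.\tag{8}$$
In particular, $\sqrt{D_i}=s_i(x_i^+-x_i^-)$ increases with $i$. On $\Psi$ define
$$G_k(\psi)=x_k^+(\psi)+\sum_{j\ne k}x_j^-(\psi).$$
Each solution of $G_k=1$ gives a fixed point led by type $k$.

Call a weakly stable fixed point led by type $k$ *low* if $d_k\le0$ and *high* if $d_k>0$.

A low point satisfies $\sum_ix_i^-(\psi)=1$, so there is at most one. Its coordinates lie where $H$ is decreasing, so it is led by type 1.

A high point has $H'(e_k)>0$ and $H'(e_1)\neq0$, so its slope lies in $\Psi$. Differentiating (4) gives $G_k'=\sum_i(e_i-c)/d_i$. By Lemma 3.4(a), the high points led by type $k$ correspond to the solutions of
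$$G_k(\psi)=1,\qquad G_k'(\psi)\ge0,\qquad\psi\in\Psi.\tag{9}$$

**Lemma 3.6.** *At every rate, $1\le N_1(\mu)\le2$, and $N_k(\mu)\le1$ for $k\ge2$.*

*Proof.* From (5), $(x_i^\pm)''=\mp2w_i(c)D_i^{-3/2}$. Hence
$$\tfrac12G_k''=\sum_{j\ne k}w_j(c)D_j^{-3/2}-w_k(c)D_k^{-3/2}.$$
For $k\ge2$ the term $j=1$ exceeds the negative term, since $w_1(c)>w_k(c)$ and $D_1<D_k$. So $G_k$ is strictly convex, and (9) has at most one solution.

For $k=1$, note that
$$\frac{D_i'}{D_i}=\frac{2}{\sqrt{D_i}}\Big(1+\frac{2(x_i^--c)}{x_i^+-x_i^-}\Big).$$
By (8) this is strictly largest at $i=1$. Each ratio $D_1/D_j$ with $j\ge2$ is therefore strictly increasing, and so is $D_1^{3/2}G_1''$. Thus $\Psi$ splits into a left part where $G_1$ is strictly concave and a right part where it is strictly convex, either of which may be empty. An inflection point is counted in both parts. Each part contains at most one solution of (9).

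Suppose that a low point exists and $\Psi\ne\emptyset$. Its slope is at least $\psi_*$, and $x_1^+=x_1^-$ at $\psi_*$. Therefore
$$G_1(\psi_*+)=\sum_ix_i^-(\psi_*)\ge1.\tag{10}$$
The concave part then contains no solution of (9). In all cases $N_1\le2$.

Finally, the set $S=\{x\in\Delta:x_1\ge x_j\text{ for all }j\}$ is forward invariant by Lemma 3.1 and has positive measure. Lemma 3.2 gives $N_1\ge1$. ∎

When type 1 leads two weakly stable points, they must be kept apart as the rate varies.

**Lemma 3.7.** *If $N_1=2$ throughout $[\mu_1,\mu_2]$, then type 1 leads a fixed point $e$ at the rate $\mu_2$ and a fixed point $e'$ at the rate $\mu_1$ with $e_1>e_1'$.*

*Proof.* First, a fixed point led by type 1, together with its rate, is determined by its first coordinate $y_0$. Indeed, the line $y\mapsto\psi(y-c)$ passes through $(y_0,w_1(y_0))$. For $j\ge2$, the convex function $w_j(y)-\psi(y-c)$ is positive at $0$ and negative at $y_0$, so the $j$th coordinate is its only zero in $(0,y_0)$. Steepening the line about $(y_0,w_1(y_0))$ strictly increases all these zeros. Their sum must be $1-y_0$, so the line is determined.

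Label the two weakly stable points $e^\pm(\mu)$, with $e_1^-<e_1^+$. A limit of weakly stable fixed points led by type 1 is again such a point, by Lemma 3.1. So $e^\pm$ are continuous unless both converge to the same point along some sequence of rates tending to some $\mu\in[\mu_1,\mu_2]$.

Suppose they do. By the implicit function theorem the limit is not a sink, so it is high, and so are the nearby points $e^\pm$. Between their slopes $G_1'$ vanishes by Rolle's theorem, and $G_1''$ vanishes by the proof of Lemma 3.6. Hence $G_1'=G_1''=0$ at the limit. At the rate $\mu$ the function $G_1$ is then strictly increasing, and $G_1(\psi_*+)<1$. There is no second high point, and by (10) there is no low point. This contradicts $N_1(\mu)=2$.

The images of $[\mu_1,\mu_2]$ under $e_1^-$ and $e_1^+$ are therefore intervals. By the first paragraph they are disjoint, so $e_1^-(\mu_1)<e_1^+(\mu_2)$. ∎

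**Proposition 3.8.** *There are bifurcation points*
$$1-1/n>\mu_c^{(2)}>\mu_c^{(3)}>\dots>\mu_c^{(n)}>0$$
*such that, for $k\ge2$, $N_k(\mu)=1$ when $\mu\le\mu_c^{(k)}$, and type $k$ leads no fixed point when $\mu>\mu_c^{(k)}$.*

*Proof.* Let $I_k$ be the set of rates at which type $k$ leads a fixed point. Such a point $e$ has $\eta>0$ by Lemma 3.3(a). Lemma 3.2, applied in $K^+(e)$, shows that $N_k=1$ at that rate and at all smaller rates.

The set $I_k$ is nonempty, because the $k$th vertex is a sink at $\mu=0$. It is bounded away from $1-1/n$, because $\eta>0$ means $1-u>(1-c)\phi\ge(1-1/n)/n$. It contains its supremum, because fixed points have distinct coordinates. So $I_k=(0,\mu_c^{(k)}]$.

Let $k\ge3$. At the rate $\mu_c^{(k)}$, (8) and (9) give some $\psi\in\Psi$ with $G_{k-1}(\psi)<G_k(\psi)=1$. The conditions $\psi\in\Psi$ and $G_{k-1}(\psi)<1$ persist at slightly larger rates. At the right end of $\Psi$ we have $\eta\to0$, so $x_{k-1}^+\to1$ and $G_{k-1}$ exceeds $1$. Thus $G_{k-1}=1$ has a solution at these larger rates. ∎

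The main result now follows.

**Theorem 3.9.** *Consider the dynamic (7) on an unbiased network with $b_1>\dots>b_n$ and $0<\mu_1<\mu_2<1-1/n$. For all $q_{12},q_{21}>0$, every ergodic invariant probability measure is led by one type, and the number led by type $k$ is exactly*
$$\min_{\mu_1\le\mu\le\mu_2}N_k(\mu).$$
*The total is therefore between $1$ and $n+1$. These measures are the $\nu_M$ of Theorem 1.3, one for each minimal trap $M$. If $h_M(x,r)$ is the probability of entering $M$, there are $C,\gamma>0$ such that, for all initial conditions,*
$$\Big\|P_{x,r}\big(Y(t)\in\cdot\big)-\sum_Mh_M(x,r)\,\nu_M\Big\|_{TV}\le C\exp(-\gamma t).\tag{11}$$

*Proof.* Let $M$ be a minimal trap. By Lemma 3.2 it contains a fixed point at the rate $\mu_2$, led by some type $k$. For $i<j$, Lemma 3.1 and minimality show that $M$ either lies in $\{x_i\ge x_j\}$ or is disjoint from it. Hence $x_k\ge x_j$ on $M$ for all $j$.

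By Lemma 3.4(b), Theorem 1.3 applies. So $M$ has nonempty interior, and $\nu_M$, being absolutely continuous, is led by type $k$. Say then that $M$ is led by type $k$.

*Upper bound.* The field $F$ is affine in $\mu$, so $M$ is forward invariant at every $\mu\in[\mu_1,\mu_2]$. As $M$ has positive measure, Lemma 3.2 puts a weakly stable fixed point of that rate in $M$. This point is led by type $k$. Minimal traps are disjoint, so at most $N_k(\mu)$ of them are led by type $k$.

*Lower bound.* Suppose that $k\ge2$ and $N_k(\mu_2)=1$, and let $e$ be the corresponding fixed point. By Lemma 3.3(a) and Proposition 3.5, $K^+(e)$ is a trap on which type $k$ leads. It contains a minimal trap.

For $k=1$, the trap $S$ from Lemma 3.6 contains a minimal trap. If $N_1=2$ throughout $[\mu_1,\mu_2]$, take $e$ and $e'$ from Lemma 3.7. Both have $\eta>0$ by Lemma 3.3(a). Hence $K^+(e)$ and $S\cap K^-(e')$ are traps contained in $S$. They are disjoint, since $x_1\ge e_1$ on the first and $x_1\le e_1'$ on the second. By Lemma 3.6 there are no other cases.

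*Convergence.* The union of the interiors of the minimal traps meets every trap. By Lemma 1.2, the probability of not having entered a minimal trap by time $t/2$ is exponentially small. The Markov property at $t/2$ and Theorem 1.3 give (11). By (11), every invariant probability measure is a mixture of the $\nu_M$, so these are exactly the ergodic ones. ∎

**Corollary 3.10.** *Assume the hypotheses of Theorem 3.9, and let $k\ge2$.*

*(a) If $\mu_2\le\mu_c^{(k)}$, type $k$ leads forever when started near the $k$th vertex, or at its weakly stable fixed point for any rate up to $\mu_c^{(k)}$.*

*(b) If $\mu_2>\mu_c^{(k)}$, then from every initial condition some type $i<k$ almost surely leads at all large times.*

*(c) If there are at least two ergodic measures, each $h_M(\cdot,r)$ takes every value in $[0,1]$.*

*Proof.* For (a), let $e$ be the weakly stable fixed point led by type $k$ at the rate $\mu_c^{(k)}$. All the listed points lie in $K^+(e)$, by Proposition 3.5 and the proof of Proposition 3.8. Part (b) follows from Theorem 3.9, Proposition 3.8 and Lemma 3.1.

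For (c), take a continuous function $\chi$ equal to $1$ on $M$ and $0$ on the other minimal traps. By (11), $h_M$ is the uniform limit of the continuous functions $x\mapsto E_{x,r}[\chi(x(t))]$. It takes the values $0$ and $1$, and $\Delta$ is connected. ∎

**Remark 3.11.** In the setting of [7], with $n=2$, $b_1\neq b_2$ and $\mu_1<\mu_c<\mu_2<1/2$, there is one fixed point at the rate $\mu_2$. Hence there is one ergodic measure for all transition rates. The favored type, called dominated in [7], is the risk-dominant one. The second recurrent interval asserted in [7, Proposition 3.17] does not exist, since one long stay in state 2 leaves it for good. A random choice between two long-run behaviors, suggested in the conclusions of [7], does occur for $n\ge3$: take $\mu_1<\mu_c^{(3)}<\mu_2\le\mu_c^{(2)}$ in Corollary 3.10(c).

### 3.3 The Case of Equality

Now let $b_i=b$ for all $i$, and put $s=1-b$. By (3) the ranking never changes, so a convention can be lost only by fading into the uniform state. For $\delta\in[0,1]$ define
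$$\kappa(\delta)=b+\frac{s\,(2+(n-2)\delta)}{n},\qquad g(\delta)=\frac{s(1-\delta)(1+(n-1)\delta)}{n\,\kappa(\delta)}.$$
On the line $x_2=\dots=x_n$, the gap $\delta=x_1-x_n$ satisfies $\dot\delta=\delta\kappa(\delta)(g(\delta)-u)$. Thus $\max g$ is the coherence threshold of [3, 4], in the units of $u$.

Let $u_1,u_2$ correspond to $\mu_1,\mu_2$, and put $\bar u=\pi_1u_1+\pi_2u_2$. A long stay in state 2 brings the population near the uniform state, where only $\bar u$ matters. This is the mechanism found in [10] for the switched pitchfork. The additional step here is the reduction from $n$ types to one gap.

**Theorem 3.12.** *Let all $b_i$ equal $b$, let $\max g<u_2<1$, and let $x_1(0)>x_2(0)\ge\dots\ge x_n(0)$. Note that $g(0)=s/(nb+2s)$.*

*(a) If $\bar u>g(0)$, then $x(t)\to(1/n,\dots,1/n)$ almost surely.*

*(b) If $\bar u<g(0)$, then $\liminf_{t\to\infty}t^{-1}\int_0^t(x_1-x_n)>0$ almost surely.*

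*Proof.* Put $\delta=x_1-x_n$, $\beta=x_2-x_n$ and $\varrho=\beta/(x_1-x_2)$. By (3),
$$\dot\varrho=-(1-u)s\,\delta\varrho\le-(1-u_2)s\beta.$$
So $\int_0^\infty\beta$ is bounded by a deterministic constant. The state is within $O(\beta)$ of the point on the line $x_2=\dots=x_n$ with the same gap, so (3) gives
$$\dot\delta/\delta=\kappa(\delta)(g(\delta)-u)+O(\beta).$$
Let $Z(\delta)=-\int_\delta^1dy/(y\kappa(y))$. This function is increasing and nonpositive, and tends to $-\infty$ at $0$. There is a deterministic $C$ such that, for all $t_0\le t$,
$$\Big|Z(\delta(t))-Z(\delta(t_0))-\int_{t_0}^t\big(g(\delta)-u\big)\Big|\le C.\tag{12}$$

(b) Since $Z\le0$, (12) and the ergodic theorem give $\limsup t^{-1}\int_0^tg(\delta)\le\bar u<g(0)$. The claim follows because $g$ is Lipschitz.

(a) Choose $\gamma\in(g(0),\bar u)$, and $\delta_0\in(0,1)$ with $g\le\gamma$ on $[0,\delta_0]$. Almost surely $\int_0^t(\gamma-u)\to-\infty$. Hence for some $R$ this integral stays below $R$ forever with positive probability, starting from state 2. Choose $t_1$ with
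$$t_1(u_2-\max g)>R+2C-Z(\delta_0).$$
By ergodicity of the chain, there is almost surely a time $t_0\ge t_1$ such that $r=2$ on $[t_0-t_1,t_0]$ and $\int_{t_0}^t(\gamma-u)\le R$ for all $t\ge t_0$. By (12), $Z(\delta(t_0))<Z(\delta_0)-R-C$. Applying (12) again, $\delta$ never returns to $\delta_0$, and therefore $Z(\delta(t))\to-\infty$. ∎

As $n\to\infty$, $\max g\to(1-\sqrt b)/(1+\sqrt b)$, whereas $g(0)\sim s/(nb)$. Once the environment sometimes exceeds the coherence threshold, the tolerable mean mutation rate falls from order one to order $1/n$.

### 3.4 The Biased Case

In the network below, type 1 is the incumbent. Type 2 can invade it, and type 3 suppresses type 2. At a constant rate, enough agents of type 3 accumulate to protect the incumbent. After a quiet period they are gone, so a modest rise in the rate releases type 2. Type 3 then grows at the expense of type 2, and keeps the population.

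The construction starts from a weak-selection limit. For a large parameter $\lambda$, let
$$A=\begin{pmatrix}0&\lambda^4&6\lambda^{-2}\\4&0&\lambda^3\\1&0&0\end{pmatrix},\qquad\dot x_i=x_i\big(x\cdot Ax-(Ax)_i\big)+m\lambda^{-4}(1-3x_i).\tag{13}$$
Here $m\ge0$ is a scaled mutation rate. Fix $m^*>9$. All asymptotic estimates are as $\lambda\to\infty$, uniformly for $m\le m^*$. In the coordinates $y=\lambda^4x_2$ and $z=\lambda^3x_3$, system (13) reads
$$\dot y=y(y-4-z+R_1)+m,\qquad\dot z=z(y-1+R_2)+m/\lambda,\tag{14}$$
where $R_1,R_2$ are quadratic polynomials in $(y,z)$ with coefficients $O(\lambda^{-3})$.

**Lemma 3.13.** *For large $\lambda$, system (13) has a continuous branch of sinks over $m\in[0,m^*]$, on which $x_1=1-O(\lambda^{-3})$. At $m=m^*$ this sink attracts all of $\Delta$.*

*Proof. Location.* For $m>0$ a fixed point is interior, and $(Ax)_i-m\lambda^{-4}/x_i$ does not depend on $i$. This gives
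$$3x_1+z=\frac my-\frac m{\lambda z},\qquad x_1+\frac{m}{\lambda^4x_1}=y+\frac{6x_3}{\lambda^2}+\frac m{\lambda z}.$$
The first equation implies $x_2<x_3$ and $y<m/z$. The second then implies
$$x_1+\frac m{\lambda^4x_1}\le\frac6{\lambda^2}+\frac{2m}z.\tag{15}$$
If $x_1\ge1/2$, it follows that $z\le5m$ and $y\le1+o(1)$, so $x_1=1-O(\lambda^{-3})$.

If $m=m^*$, the left side of (15) is at least $2\sqrt{m^*}\lambda^{-2}$, and $2\sqrt{m^*}>6$. So $z=O(\lambda^2)$ and $x_2<x_3=O(1/\lambda)$. Every fixed point at $m^*$ therefore has $x_1\ge1/2$.

*Stability.* At a fixed point with $m>0$ and $x_1\ge1/2$, the Jacobian of (14) has entries
$$J_{11}=2y-4-z+o(1),\qquad J_{12}=-y(1+o(1)),\qquad J_{21}=z(1+o(1)),$$
$$J_{22}=y-1+o(1)=-\frac m{\lambda z}+z\,\partial_zR_2.$$
The entry $J_{11}$ is bounded and at most $-1$, so the trace is negative. If $y\le1/2$, then $J_{22}<0$ and the determinant is positive. If $y\ge1/2$, the second expression for $J_{22}$ shows that the determinant is at least $z(1/2-o(1))>0$. So the point is a sink.

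At $m=0$ the first vertex is a sink, with eigenvalues $-4$ and $-1$. Its continuation enters the interior of $\Delta$, and can reach neither the boundary nor the line $x_1=1/2$. By the implicit function theorem it extends over $[0,m^*]$.

*Global attraction.* At $m=m^*$, the limit of (14) is
$$\dot y=y(y-4-z)+m^*,\qquad\dot z=z(y-1).$$
Its only fixed point in the closed quadrant is the sink $(1,z^*)$, where $z^*=m^*-3$. By the bounds above and the implicit function theorem, (13) has exactly one fixed point for large $\lambda$, and this point tends to $(1,z^*)$.

Along the limit system, the function $W=\frac12(y-1)^2+z-z^*-z^*\log(z/z^*)$ satisfies
$$\dot W=(y-1)^2(y-3-z).$$
On the compact set $\Omega=\{y\ge0,\ z>0,\ W\le1\}$ we have $y<3$. By LaSalle's principle $\Omega$ lies in the basin of the sink, and this remains true for (14) when $\lambda$ is large.

The set $\Omega$ contains the horizontal segment from the fixed point to the edge $y=0$. A periodic orbit in $\Delta$ would surround the fixed point and meet this segment, which is impossible. The Poincaré–Bendixson theorem finishes the proof. ∎

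For the switched system, use the coordinates $\alpha=x_1/x_3$ and $\beta=x_2/x_3$, in which
$$\dot\alpha=x_3\alpha(\alpha-6\lambda^{-2}-\lambda^4\beta)+\frac{m(1-\alpha)}{\lambda^4x_3},\qquad\dot\beta=-x_3\beta(3\alpha+\lambda^3)+\frac{m(1-\beta)}{\lambda^4x_3}.\tag{16}$$
Let $K=\{\alpha\le3\lambda^{-2},\ \beta\le\lambda^{-2}\}$, a neighborhood in $\Delta$ of the third vertex.

**Lemma 3.14.** *For large $\lambda$ and $0\le m\le5$, the field (13) points strictly into $K$ along the sides $\alpha=3\lambda^{-2}$ and $\beta=\lambda^{-2}$. Every trap for the pair of rates $m=0$ and $m=5$ contains the third vertex.*

*Proof.* On the two sides, (16) gives $\lambda^4\dot\alpha\le-4+o(1)$ and $\dot\beta\le-\lambda(1-o(1))$ respectively. This proves the first claim.

Consider the flow at $m=0$ from a point with $x_3>0$. There $\dot\beta=-(3x_1+\lambda^3x_3)\beta$. So $\beta$ is nonincreasing, $x_1+x_3$ is bounded below, and $\beta\to0$. Two more facts follow from (16).

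(i) If $\alpha<6\lambda^{-2}$, then $\alpha$ decreases to $0$, and the orbit tends to the third vertex.

(ii) If $\alpha>6\lambda^{-2}+\lambda^4\beta$, then $\alpha$ increases to infinity, and the orbit tends to the first vertex.

Let $M$ be a trap. The flow at $m=5$ puts an interior point in $M$, and the flow at $m=0$ then shows that $M$ meets the edge $x_2=0$. So $M$ contains one of the three fixed points of the latter flow on that edge: the third vertex, the first vertex, or the point $(\alpha,\beta)=(6\lambda^{-2},0)$.

*From the point $(6\lambda^{-2},0)$.* Apply $m=5$. While $6\lambda^{-2}\le\alpha\le7\lambda^{-2}$, equation (16) gives $\beta\le10\lambda^{-7}$ and
$$\dot\alpha\ge4\lambda^{-4}-70\lambda^{-5}>0.$$
So $\alpha$ reaches $7\lambda^{-2}$, where (ii) applies. Hence $M$ contains the first vertex.

*From the first vertex.* Apply $m=5$, and put $\tilde z=\lambda z$. The limit of (14) in these variables is
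$$\dot y=(y-2)^2+1,\qquad\dot{\tilde z}=\tilde z(y-1)+5.$$
From $(0,0)$, the coordinate $y$ reaches $21$ in finite time, with $\tilde z$ finite and positive. For large $\lambda$, the trap $M$ therefore contains a point with $y\ge20$ and with $\tilde z$ bounded away from $0$ and infinity. Its coordinates $(\alpha_0,\beta_0)$ satisfy
$$\alpha_0=O(\lambda^4),\qquad\alpha_0\le\lambda^4\beta_0/20,$$
and $\beta_0=y/\tilde z$ is bounded below by a positive constant independent of $\lambda$.

Now apply $m=0$ until $\beta=\beta_0/2$. During this time $\alpha$ decreases and $\alpha\le\lambda^4\beta/10$. By (16),
$$\frac d{dt}\big(3\alpha+\lambda^3\log\alpha\big)\le\tfrac12\lambda^4\dot\beta.$$
At the end of this time,
$$\lambda^3\log(\alpha/\alpha_0)\le3\alpha_0-\tfrac14\lambda^4\beta_0\le-\tfrac1{10}\lambda^4\beta_0.$$
So $\alpha\le\alpha_0\exp(-\lambda\beta_0/10)<6\lambda^{-2}$ for large $\lambda$. By (i), $M$ contains the third vertex. ∎

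**Theorem 3.15.** *For every $\epsilon\in(0,1)$ there are a three-type network and rates $0<\mu_1<\mu_2<\epsilon\mu^*$, with $\mu^*<2/3$, such that the following hold.*

*(a) Type 1 risk-dominates type 3, and $|p_{ij}/\mu-1/2|<\epsilon$ for all $i\ne j$.*

*(b) The dynamic (1) has a continuous branch of sinks with $x_1>1-\epsilon$ over all $\mu\in[0,\mu^*]$. At $\mu^*$ this sink attracts every orbit.*

*(c) For all $q_{12},q_{21}>0$ and every initial condition, the dynamic (7) almost surely satisfies $x_3(t)>1-\epsilon$ for all large $t$.*

*Proof.* Take $m^*>\max\{9,5/\epsilon\}$. Fix $\lambda\ge3$ so large that Lemmas 3.13 and 3.14 hold, with $x_1>1-\epsilon$ on the branch and $x_3>1-\epsilon$ on $K$. For small $\sigma>0$, put $b_{ij}=1-\sigma A_{ij}$, except that $b_{32}=1-\sigma^2$. This is an admissible payoff matrix with $b_{13}>b_{31}$. Also $p_{ij}/\mu\to1/2$ as $\sigma\to0$, which gives (a).

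Put $\mu=2\sigma m\lambda^{-4}$, and let $\mu_1,\mu_2,\mu^*$ correspond to $m=\sigma,5,m^*$. Equation (1) can be written
$$F_i=x_i\big((Bx)_i-x\cdot Bx\big)+\mu\Big(\sum_{j\ne i}\frac{p_{ji}}\mu x_j(Bx)_j-x_i(Bx)_i\Big).$$
As $\sigma\to0$, the field $\sigma^{-1}F$ therefore converges to (13) in $C^1$ near $\Delta$, uniformly in $m\in[0,m^*]$.

A compact branch of sinks persists under such a perturbation. The perturbed sinks lie in $\Delta$, since they attract points of $\Delta$. Attraction of the compact set $\Delta$ by a sink also persists. This gives (b).

By Lemma 3.14, $K$ remains a trap for the rates $\mu_1,\mu_2$ when $\sigma$ is small. The same lemma allows Lemma 1.2 to be applied to the relative interior of $K$, with a bound on $\sigma$ that does not depend on the transition rates. So $K$ is hit almost surely, which gives (c). ∎

## 4 Conclusions

For unbiased networks with distinct payoffs and rates below $1-1/n$, the possible long-run outcomes of the switched dynamic can be read from the bifurcation diagram, for any number of types. An established leader falls exactly when the larger mutation rate exceeds its bifurcation point, and it gives way to a type that risk-dominates it. The transition rates of the chain affect the timing and the stationary laws, but not the number of these laws or their leaders.

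Equal payoffs restore a dependence on the transition rates. Biased mutation can do more: with three types, switching can remove the only convention that survives a much larger constant rate. The example has cyclic risk dominance and widely separated payoff scales, and no attempt was made to make its waiting times short.

Partial ties among the $b_i$, rates $\mu_2\ge1-1/n$, and the critical case $\bar u=g(0)$ of Theorem 3.12 were not treated. It also remains open which biased networks admit invariant cones like those of Proposition 3.5.
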